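# ON EXACT CONDITIONS FOR THE POINTWISE AND THE INTEGRAL CONVERGENCE OF RECURSIVE KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A density $f$ on $R^d$ is estimated from an independent sample by $f_n(x)=n^{-1}\sum h_i^{-d}K((x-X_i)/h_i)$. For *all* densities $f$ and $K$ and *all* positive sequences $\{h_n\}$, we show that $\int|f_n-f|\to0$, in probability or with probability one, if and only if $n^{-1}\sum_{i\le n}\min\{1,h_i+1/(nh_i^d)\}\to0$. When each $h_i$ is computed from the earlier observations, the equivalence holds on almost every sample path.

For nonrandom $h_i$ and a class of kernels containing the radially nonincreasing ones and the bounded ones of compact support, the same condition characterizes weak consistency at almost all $x$. Together with an explicit series test that does not involve $f$, it characterizes strong consistency at almost all $x$.

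## 1. Introduction.

Suppose that $X_1,X_2,\ldots$ are drawn independently from a density $f$ on $R^d$. Given a Borel probability density $K$ and positive bandwidths $h_i$, write $K_h(y)=h^{-d}K(y/h)$. The estimate of Wolverton and Wagner [19] and Yamato [20] is

$$f_n(x)=n^{-1}\sum_{i=1}^nK_{h_i}(x-X_i).\tag{1}$$

Devroye [5] studied (1) for bounded $K$, under side conditions that hold for every $f$ at almost all $x$ when $K$ has compact support. He obtained weak consistency, pointwise and in $L_1$, from

$$h_n\to0\tag{2}$$

and

$$n^{-2}\sum_{i=1}^nh_i^{-d}\to0.\tag{3}$$

He obtained convergence with probability one (w.p.1) from (2) and either of the conditions

$$nh_n^d/\log\log n\to\infty,\qquad\qquad\sum_{n=1}^\infty n^{-2}h_n^{-d}<\infty,\tag{4}$$

neither of which implies the other. Deheuvels [4] had shown that the first is necessary under supplementary assumptions on $f$, $K$ and $\{h_n\}$.

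Exact conditions were later found for related estimates. For the nonrecursive kernel estimate they are due to Devroye [6] in $L_1$, and to Devroye and Penrod [9] for pointwise convergence. For the recursive estimate of Deheuvels [3], with a bounded kernel having an integrable radial majorant, they are in Devroye and Györfi [8, Chapter 7]. The bounded difference inequality [13], used as in [7], shows that weak and strong $L_1$ consistency of (1) coincide when the $h_i$ are nonrandom. For limit laws, rates and bandwidth selection, see Wegman and Davies [18], Mokkadem, Pelletier and Slaoui [14], and Comte and Marie [2]. We know of no earlier characterization of the consistency of (1) that covers arbitrary bandwidth sequences.

The basic condition of this paper is

$$D_n=n^{-1}\sum_{i=1}^n\min\Big\{1,\;h_i+\frac1{nh_i^d}\Big\}\to0.\tag{5}$$

It says that, for all $\delta,T>0$, only $o(n)$ of the indices $i\le n$ have $h_i>\delta$ or $nh_i^d<T$. It follows from (2) and (3), but unlike them it survives any change of the $h_i$ on a set of indices of density zero.

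We first treat pointwise convergence, for which we need nonrandom bandwidths and some assumption on $K$ or $f$. There (4) is replaced by an exact series test. We then prove that (5) is necessary and sufficient for $L_1$ consistency, for any densities $f$ and $K$, even when $h_i$ depends on $X_1,\ldots,X_{i-1}$. The last section gives exact $L_1$ conditions for estimates with arbitrary nonrandom positive weights and bandwidths.

## 2. Main Results.

Lebesgue measure is denoted by $\lambda$, and $\psi(y)=\sup_{\|z\|\ge\|y\|}K(z)$ is the radial majorant of $K$. Bandwidths are nonrandom unless we say otherwise, and $K$ need not be bounded. The following assumption is weaker than the one of the same name in [5].

*Condition A.* At least one of the following holds:

(i) $f$ is continuous at $x$, and $\|y\|^dK(y)$ is bounded and tends to $0$ as $\|y\|\to\infty$;

(ii) $x$ is a Lebesgue point of $f$, and $f$ is bounded;

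(iii) $x$ is a Lebesgue point of $f$, and $\int\psi<\infty$.

THEOREM 1. *If $K$ is a density and* (5) *and Condition A hold, then $E|f_n(x)-f(x)|\to0$.*

*Proof of Theorem 1.* Put $Y_i=K_{h_i}(x-X_i)$. By Lemma 1 (see Appendix), $EY_i\le c$ for some $c\ge1$, and $EY_i$ is close to $f(x)$ when $h_i$ is small. Hence (5) gives $Ef_n(x)\to f(x)$. We claim that

$$n^{-1}\sum_{i=1}^nE(Y_i-\varepsilon n)^+\to0\quad\text{for all }\varepsilon>0.\tag{6}$$

Let $L=K1_{\{K>T\}}$. If $nh_i^d\ge T/\varepsilon$, then $(Y_i-\varepsilon n)^+\le L_{h_i}(x-X_i)$. By (5) and Lemma 1, the upper limit in (6) is therefore at most $f(x)\int L$, which tends to $0$ as $T\to\infty$.

Finally, $\min(Y_i,\varepsilon n)$ has variance at most $c\varepsilon n$. So (6) yields $E|f_n(x)-Ef_n(x)|\le\sqrt{c\varepsilon}+o(1)$ for every $\varepsilon>0$. ∎

Call $K$ *regular* if there is a constant $C\ge1$ such that each nonempty level set $\{K>s\}$, $s>0$, lies in a closed ball $S$ centered at the origin with

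$$\lambda(S)\le C\,\lambda(S\cap\{K>s/C\}).$$

Radially nonincreasing kernels are regular: take for $S$ the closure of the level set. Bounded kernels of compact support are regular: take a fixed ball containing the support, and $C$ large. Since $\{\psi>s\}\subset S$, a regular kernel has $\int\psi\le C^2$. Thus the next condition implies Condition A.

*Condition B.* Either A(i) holds, or $x$ is a Lebesgue point of $f$ and $K$ is regular.

Let $B_k=\{2^k,\ldots,2^{k+1}-1\}$ and

$$q_k(t)=t^{-1}\sum_{i\in B_k}\lambda\{K_{h_i}>2^k/t\}=t^{-1}\sum_{i\in B_k}h_i^d\,\lambda\{K>2^kh_i^d/t\}.$$

By Markov's inequality, $q_k\le1$. The series test is

$$\sum_{k=0}^\infty\ \sup_{t\ge M}\Big(\frac{q_k(t)}2\Big)^{t/M}<\infty\quad\text{for all }M\ge1.\tag{7}$$

THEOREM 2. *Let $K$ be a density and let* (5) *and Condition B hold. If* (7) *holds, then $f_n(x)\to f(x)$ w.p.1. If $f(x)>0$, the converse is true as well.*

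*Proof of Theorem 2.* Call a sequence $\{p_k\}$ of nonnegative functions on $[1,\infty)$ *thin* if there is a constant $\Gamma\ge1$ such that, for every $M\ge1$, some summable sequence $\rho_k\in(0,1]$ satisfies

$$p_k(t)\le\Gamma\rho_k^{M/t}\quad\text{for all }t\ge M\text{ and all }k.\tag{8}$$

Now take

$$p_k(t)=t^{-1}\sum_{i\in B_k}P\{Y_i>2^k/t\},\tag{9}$$

which is at most $c$. We have (6) and $Ef_n(x)\to f(x)$. By Lemma 4, $f_n(x)\to f(x)$ w.p.1 if and only if $\{p_k\}$ is thin.

Lemma 2 gives $p_k(t)\le C_1^2q_k(C_1t)$ for $1\le t\le2^{k/2}$ and all large $k$. When $f(x)>0$, it gives the same inequality with $p_k$ and $q_k$ interchanged. By Lemma 3(a), thinness passes from $\{q_k\}$ to $\{p_k\}$, and back if $f(x)>0$. By Lemma 3(b), $\{q_k\}$ is thin exactly when (7) holds. ∎

For bounded kernels there is a simpler sufficient condition:

$$\sum_{n=1}^\infty n^{-1}\exp(-\alpha nh_n^d)<\infty\quad\text{for all }\alpha>0.\tag{10}$$

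THEOREM 3. *Let $K$ be a bounded density and let* (5) *hold.*

(a) *Under* (10) *and Condition A, $f_n(x)\to f(x)$ w.p.1.*

(b) *Condition* (10) *implies* (7)*. If $\{h_n\}$ is nonincreasing, the two are equivalent.*

*Proof of Theorem 3.* Let $K\le b$, and let $F_k(t)$ be the proportion of the indices $i\in B_k$ with $2^kh_i^d<bt$. The other indices contribute nothing to $p_k(t)$ or $q_k(t)$. So Markov's inequality gives $p_k\le cF_k$ and $q_k\le F_k$. Given $M$, put

$$\rho_k=2^{-k}\sum_{i\in B_k}\exp\big(-2^kh_i^d/(bM)\big),$$

which is summable under (10). Since $F_k(t)\le\min(1,e^{t/M}\rho_k)$, we have $F_k(t)\le F_k(t)^{M/t}\le e\rho_k^{M/t}$ for $t\ge M$. Thus $\{F_k\}$ is thin. Lemma 4 now gives (a), and Lemma 3(b) gives (7).

Suppose next that $\{h_n\}$ is nonincreasing and that (7) holds. Put $z_k=2^kh_{2^k}^d$. Then $z_{k+1}/2\le2^kh_i^d\le z_k$ for $i\in B_k$, and (5) forces $z_k\to\infty$. Pick $\beta\in(0,1]$ with $\lambda\{K>\beta\}\ge\beta$. Then

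$$q_k(z_k/\beta)\ge\beta^2z_{k+1}/(2z_k).$$

Call $k$ good if $z_{k+1}\ge z_k/2$. By (7), the numbers $(\beta^2/8)^{z_k/(\beta M)}$ are summable over the good $k$ for every $M$. Hence so are the numbers $e^{-\alpha z_k}$, for every $\alpha>0$.

Because $z_k\to\infty$, every $k$ has a first good index $k'\ge k$. For large $k$,

$$z_k\ge2^{k'-k}z_{k'}\ge z_{k'}+k'-k.$$

Summing a geometric series for each $k'$ gives $\sum_ke^{-\alpha z_k}<\infty$. As $nh_n^d\ge z_{k+1}/2$ on $B_k$, (10) follows. ∎

*Remark 1.* (Comparison with (4)). Each condition in (4) implies (10); for the second, use $e^{-u}\le1/u$. Also, (10) and Kronecker's lemma give $n^{-1}\sum_{i\le n}\exp(-ih_i^d)\to0$, so (2) and (10) imply (5). Thus Theorem 3 contains both strong pointwise theorems for (1) in [5].

The gain is strict even for monotone sequences. Let $n_j=2^{2^j}$ and $h_n^d=\min(n^{-1/2},j/n_j)$ for $n_j\le n<n_{j+1}$, $j\ge1$. Then (10) holds, because $\sum_{n\ge n_j}n^{-1}e^{-\alpha jn/n_j}=O(e^{-\alpha j})$. Both conditions in (4) fail, because $n_jh_{n_j}^d=j$ and $\sum_{n_j\le n<2n_j}n^{-2}h_n^{-d}\ge1/(4j)$.

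*Remark 2.* (Irregular bandwidths). Let $K\le b$. For large $k$, put $2^kh_i^d=t_k$ on a proportion $\pi_k$ of $B_k$, and $2^kh_i^d=2^{k/2}$ on the rest. If $\pi_k\to0$, then (5) holds. Values $t>2^{k/2}/b$ do not affect the convergence of (7), and for the other $t$,

$$q_k(t)=\pi_k\,(t_k/t)\,\lambda\{K>t_k/t\}.$$

Take first $\pi_k\sim1/k$ and $t_k=\log\log k$. Then (10) fails. But (7) holds, since in this range $(q_k(t)/2)^{t/M}\le\pi_k^{t_k/(bM)}$. So (10) is not necessary in general.

Take next $\pi_k\sim(\log k)^{-3/2}$ and $t_k=1/k$. Then (7) holds for all bounded kernels of compact support. It fails for the normal kernel, where $q_k(1)$ is of order $k^{-1}(\log k)^{(d-3)/2}$. An exact test must therefore involve $K$.

We turn to $J_n=\int|f_n-f|$. Here the exact condition involves neither $K$ nor $f$.

THEOREM 4. *Let $f$ and $K$ be arbitrary densities, and let each $h_i$ be a positive measurable function of $X_1,\ldots,X_{i-1}$. For every $\varepsilon>0$ there are $\delta,r>0$, depending only on $f$, $K$ and $\varepsilon$, such that for all $n$*

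$$P\{\max(J_n,D_n)\ge\varepsilon,\ \min(J_n,D_n)\le\delta\}\le6e^{-rn}.\tag{11}$$

*Consequently, $J_n\to0$ in probability if and only if $D_n\to0$ in probability, and the events $\{J_n\to0\}$ and $\{D_n\to0\}$ differ by a null set. For nonrandom bandwidths,* (5) *is necessary and sufficient for both weak and strong consistency in $L_1$.*

With such bandwidths one observation can alter all later summands, so the bounded difference argument is not available. We shall instead follow a convex functional of the error as the observations arrive. This works for any kernels chosen from the past.

Fix $n$ and numbers $v_1,\ldots,v_n>0$ with sum $1$, and put $\sigma^2=\sum v_i^2$. For each $i$, let $L_i(y)$ be a density in $y$ that is jointly measurable in $y,X_1,\ldots,X_{i-1}$. Define

$$g(x)=\sum v_iL_i(x-X_i),\qquad J=\int|g-f|,$$

$$U=\sum v_i\int L_i(y)\min(1,\|y\|^2)\,dy,\qquad V=\sum v_i\int L_i(y)\min(1,v_iL_i(y))\,dy.$$

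THEOREM 5. *For every density $f$ and every $\varepsilon>0$ there are $\delta,r>0$, depending only on $f$ and $\varepsilon$, such that for all $n$, $v_i$ and $L_i$ as above*

$$P\{\max(J,U+V)\ge\varepsilon,\ \min(J,U+V)\le\delta\}\le6\exp(-r/\sigma^2).$$

*Proof of Theorem 5.* Write $E_i$ for expectation given $X_1,\ldots,X_{i-1}$. Put

$$a_i(x)=v_iL_i(x-X_i),\qquad b_i=E_ia_i=v_iL_i*f,\qquad G_j=\sum_{i\le j}(a_i-b_i).$$

With $\bar g=\sum b_i$ we have $g=\bar g+G_n$.

*Step 1: the bias.* Translation is continuous in $L_1$. So for each $\eta>0$ there is a $C_\eta$ such that $\int|f(x-y)-f(x)|dx\le\eta+C_\eta\min(1,\|y\|^2)$ for all $y$. Hence

$$\int|\bar g-f|\le\omega(U),\tag{12}$$

where $\omega(s)=\inf_\eta(\eta+C_\eta s)$ is nondecreasing and tends to $0$ with $s$.

For a bound in the other direction we use the characteristic function $\hat f$, an idea from [6]. Choose $\kappa>0$ with $|\hat f|\ge1/2$ on $[-\kappa,\kappa]^d$, and let

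$$\gamma(x)=(2\kappa)^{-d}\,\mathrm{Re}\int_{[-\kappa,\kappa]^d}e^{\mathrm i t\cdot x}\,\hat f(t)^{-1}dt.$$

Then $|\gamma|\le2$ and $E\gamma(X_1+y)=\prod_j\sin(\kappa y_j)/(\kappa y_j)$. This product equals $1$ at $y=0$, and is at most $1-c_1\min(1,\|y\|^2)$ for some $c_1>0$. Therefore

$$\int\gamma\,(f-\bar g)\ge c_1U.\tag{13}$$

*Step 2: a convex functional.* Let $\phi(u)=\sqrt{1+u^2}-1$ and $\tau(u)=\min(|u|,u^2)$, so that $\tau/3\le\phi\le\tau$. Let $R(u,w)=\phi(u+w)-\phi(u)-\phi'(u)w$. We have $|\phi'|\le1$ and $0\le\phi''\le1$, and $\phi''\ge5^{-3/2}$ on $[-2,2]$. Taylor's formula with integral remainder gives

$$0\le R(u,w)\le2\tau(w),\qquad\text{and}\qquad R(u,w)\ge\tau(w)/23\ \text{ if }|u|\le1.\tag{14}$$

Observe that $V=\sum\int\tau(a_i)$. Apply Jensen's inequality to $\phi(b_i)$, averaging once with respect to $f$ and once with respect to $L_i$. As $v_i\le\sigma$, we get

$$\sum\int\tau(b_i)\le3\min(V,\nu(\sigma)),\tag{15}$$

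where $\nu(s)=\int f\min(1,sf)$ tends to $0$ with $s$. Next, $\int\phi(G_j)=N_j+Q_j$ with

$$N_j=\sum_{i\le j}\int\phi'(G_{i-1})(a_i-b_i),\qquad Q_j=\sum_{i\le j}\int R(G_{i-1},a_i-b_i),$$

and $Q_j$ is nondecreasing in $j$. Finally, put

$$T_i=\int_{\{|G_{i-1}|\le1\}}\tau(a_i),\qquad N'_j=\int\gamma G_j,\qquad N''_j=\sum_{i\le j}(E_iT_i-T_i).$$

The sequences $N$, $N'$ and $N''$ are martingales whose $i$-th increments are at most $4v_i$ in absolute value. Let $\Omega$ be the event that all three stay in $[-\delta,\delta]$. The maximal form of the Azuma–Hoeffding inequality [1], [11] gives

$$P(\Omega^c)\le6\exp\big(-\delta^2/(32\sigma^2)\big).$$

We now work on $\Omega$.

*Step 3: suppose that $U+V\le\delta$.* Since $a_i,b_i\ge0$, we have $\tau(a_i-b_i)\le\tau(a_i)+\tau(b_i)$. By (14) and (15), $Q_n\le8V$, and so $\int\tau(G_n)\le27\delta$. For any ball $S$, (12) and the Cauchy–Schwarz inequality give

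$$\frac J2=\int(f-g)^+\le\int_{S^c}f+\omega(\delta)+\int_S|G_n|\le\int_{S^c}f+\omega(\delta)+27\delta+\sqrt{27\delta\lambda(S)}.$$

Choosing first $S$ and then $\delta$ makes $J<\varepsilon$.

*Step 4: suppose that $J\le\delta$.* By (13), $c_1U\le2J+N'_n\le3\delta$. Put $\zeta=3\delta+\omega(3\delta/c_1)$. By (12), $\int\phi(G_n)\le\int|G_n|\le\zeta-2\delta$, so $Q_n\le\zeta-\delta$. Because $Q_j\le Q_n$, it follows that $\int\phi(G_j)\le\zeta$ for *every* $j\le n$. Hence $\lambda\{|G_j|>1\}\le3\zeta$.

Take $\delta$ so small that $X_1$ falls in any set of measure at most $3\zeta$ with probability at most $1/2$. Then

$$E_iT_i=\int\tau(v_iL_i(y))\,E_i1_{\{|G_{i-1}(X_i+y)|\le1\}}\,dy\ge\frac12\int\tau(v_iL_i),$$

and therefore $V/2\le\sum T_i+\delta$. On the other hand, $\tau(a_i)\le4\tau(a_i-b_i)+4\tau(b_i)$. By (14) and (15), $\sum T_i\le92Q_n+12\nu(\sigma)$. Altogether,

$$U+V\le3\delta/c_1+2\delta+184\zeta+24\nu(\sigma).$$

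This is less than $\varepsilon$ if $\delta$ is small and $\sigma\le\sigma_0$, where $\delta$ and $\sigma_0$ depend only on $f$ and $\varepsilon$.

Take $\delta<\varepsilon$ small enough for Steps 3 and 4, and let $r=\min(\delta^2/32,\sigma_0^2)$. If $\sigma\le\sigma_0$, the event in the theorem lies in $\Omega^c$. If $\sigma>\sigma_0$, the asserted bound exceeds $1$. ∎

*Proof of Theorem 4.* With $L_i=K_{h_i}$ we have

$$U+V=\sum v_i\big(\beta_1(h_i)+\beta_2(v_i/h_i^d)\big),$$

where $\beta_1(s)=\int K(z)\min(1,s^2\|z\|^2)dz$ and $\beta_2(s)=\int K\min(1,sK)$. The functions $\beta_1$, $\beta_2$ and $\min(1,s)$ are nondecreasing, take values in $(0,1]$ for $s>0$, and tend to $0$ with $s$. Any two such functions $\beta,\tilde\beta$ satisfy $\beta(s)\le\beta(\eta)+\tilde\beta(s)/\tilde\beta(\eta)$ for all $s,\eta>0$. Hence each of the quantities

$$U+V\qquad\text{and}\qquad\sum v_i\min\{1,h_i+v_i/h_i^d\}\tag{16}$$

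is small when the other is, uniformly in $n$, $v_i$ and $h_i$.

For $v_i=1/n$, the second quantity is $D_n$ and $\sigma^2=1/n$. So (11) follows from Theorem 5, applied with a smaller $\varepsilon$. The remaining assertions follow from (11) and the Borel–Cantelli lemma, with $\varepsilon=1,1/2,1/3,\ldots$. ∎

*Remark 3.* (Scope of Theorem 5). The kernels $L_i$ may change shape with the past data, so bandwidth matrices updated on line are covered. They may also depend on $n$. The choice $L_i=K_{h_n}$ with nonrandom $h_n$ recovers, for nonnegative kernels, the equivalence theorem of [6].

Theorem 4 supplies the necessity of (5) for pointwise convergence.

THEOREM 6. *Let $K$ be a regular density, $f$ any density, and $\{h_n\}$ any nonrandom positive sequence.*

(a) *$f_n(x)\to f(x)$ in probability for almost all $x$ if and only if* (5) *holds.*

(b) *$f_n(x)\to f(x)$ w.p.1 for almost all $x$ if and only if* (5) *and* (7) *hold.*

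(c) *If $K$ is also bounded and $\{h_n\}$ is nonincreasing, the conditions in* (b) *are equivalent to* (2) *and* (10).

*Proof of Theorem 6.* Almost every $x$ is a Lebesgue point, so Theorems 1 and 2 give sufficiency in (a) and (b). If $f_n(x)\to f(x)$ in probability for almost all $x$, then $EJ_n=2\int E(f-f_n)^+\to0$ by dominated convergence, as in Glick [10]. Theorem 4 then gives (5). Under strong convergence, Theorem 2 at one suitable point with $f(x)>0$ gives (7). Part (c) follows from Theorem 3(b) and Remark 1, since (5) implies (2) for monotone sequences. ∎

## 3. A Note on Weighted Estimates.

Let $w_i$ and $h_i$ be positive nonrandom numbers, put $W_n=w_1+\cdots+w_n$, and consider

$$\bar f_n(x)=W_n^{-1}\sum_{i=1}^nw_iK_{h_i}(x-X_i),\qquad\bar J_n=\int|\bar f_n-f|.$$

The estimate of Deheuvels [3] has $w_i=h_i^d$; other choices are studied in [14]. Define

$$\bar D_n=\sum_{i=1}^n\frac{w_i}{W_n}\min\Big\{1,\;h_i+\frac{w_i}{W_nh_i^d}\Big\}.$$

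For $k\ge0$ let $I_k=\{i:2^k<W_i\le2^{k+1}\}$. Let $m_k(\varepsilon)$ be the least number of indices in $I_k$ whose weights add up to at least $\varepsilon2^k$, with $m_k(\varepsilon)=\infty$ if there is no such set.

THEOREM 7. *Let $f$ and $K$ be arbitrary densities. Then $\bar J_n\to0$ in probability if and only if $\bar D_n\to0$. The convergence holds w.p.1 if and only if, in addition,*

$$\sum_k\exp(-\varepsilon m_k(\varepsilon))<\infty\quad\text{for all }\varepsilon>0.\tag{17}$$

*Proof of Theorem 7.* Use Theorem 5 with $v_i=w_i/W_n$ and $L_i=K_{h_i}$. By the comparison in (16), $\bar D_n\to0$ is equivalent to $U+V\to0$. For $0<v\le1$ we have $h+v/h^d\ge v^{1/(d+1)}\ge v$, so $\sigma^2\le\bar D_n$. Thus $\bar D_n\to0$ implies weak consistency.

Conversely, let $\bar J_n\to0$ in probability. Then $\int|E\bar f_n-f|\le E\bar J_n\to0$, and (13) gives $U\to0$. For a Lipschitz function $\chi$ with values in $[0,1]$, comparing $\chi(X_i)$ with $\int\chi(x)K_{h_i}(x-X_i)dx$ gives

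$$\Big|\sum v_i\chi(X_i)-E\chi(X_1)\Big|\le\bar J_n+C_\chi\sqrt U.\tag{18}$$

Choose $\chi$ with $\mathrm{Var}\,\chi(X_1)>0$. The left side is bounded and tends to $0$ in probability, so $\sigma^2\to0$. Theorem 5 now gives $U+V\to0$.

From here on assume $\bar D_n\to0$. As $\sigma\to0$, we have $W_n\to\infty$, and the weights in $I_k$ are uniformly $o(2^k)$. Their sum is at most $2^{k+1}$.

Suppose that (17) holds. Put $\xi_i=w_i(K_{h_i}(\cdot-X_i)-K_{h_i}*f)$ and

$$H_k=2^{-k}\max_n\int\Big|\sum_{i\in I_k,\,i\le n}\xi_i\Big|\le4.$$

The submartingale $\int|\sum_{i\le n}\xi_i|$ has mean at most $2W_nE\bar J_n=o(W_n)$. By Doob's inequality $H_k\to0$ in probability, and so $EH_k\to0$.

Fix $\varepsilon$ and write $m=m_k(\varepsilon)$; then $m\ge2$ for large $k$. If $m=\infty$, then $H_k\le2\varepsilon$. Otherwise delete the $m-1$ heaviest indices of $I_k$, whose total weight is less than $\varepsilon2^k$. This turns $H_k$ into a variable $H'_k$ with $|H_k-H'_k|\le2\varepsilon$, and each remaining weight is at most $2\varepsilon2^k/m$. Changing one remaining $X_i$ changes $H'_k$ by at most $c_i=2w_i/2^k$, and $\sum c_i^2\le16\varepsilon/m$. The bounded difference inequality [13] gives

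$$P\{H'_k>EH'_k+3\varepsilon\}\le\exp\Big(-18\varepsilon^2\Big/\sum c_i^2\Big)\le e^{-\varepsilon m}.$$

Hence $\limsup H_k\le7\varepsilon$ w.p.1 for each $\varepsilon$, and so $H_k\to0$ w.p.1. Summing over the blocks, $\int|\sum_{i\le n}\xi_i|=o(W_n)$ w.p.1. The bias tends to $0$, so $\bar J_n\to0$ w.p.1.

Suppose finally that $\bar J_n\to0$ w.p.1. Given $\varepsilon$, take $\chi(x)=\min(1,(x_1-z)^+)$, where $x_1$ is the first coordinate of $x$ and $z$ is chosen so that $P\{\chi(X_1)=0\}=e^{-\varepsilon}$. Let $\mu=E\chi(X_1)>0$. By (18), the independent variables

$$S_k=2^{-k}\sum_{i\in I_k}w_i(\chi(X_i)-\mu)$$

tend to $0$ w.p.1. Therefore $\sum P\{S_k\le-\mu\varepsilon/2\}<\infty$.

Let $m=m_k(\varepsilon)<\infty$. With probability $e^{-\varepsilon m}$, $\chi(X_i)$ vanishes at the $m$ heaviest indices, which then contribute at most $-\mu\varepsilon$ to $S_k$. The rest of $S_k$ is independent of this event, with mean $0$ and variance $o(1)$. Thus $P\{S_k\le-\mu\varepsilon/2\}\ge e^{-\varepsilon m}/2$ for large $k$, and (17) follows. ∎

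For $w_i=h_i^d$, the condition $\bar D_n\to0$ says that $W_n\to\infty$ and $\sum_{i\le n}h_i^d1_{\{h_i>\varepsilon\}}=o(W_n)$ for all $\varepsilon>0$. Then $m_k(\varepsilon)\ge\varepsilon2^{k-1}$ eventually, so (17) is automatic. This extends the $L_1$ criterion of [8, Chapter 7] to all densities $K$.

For other weights, weak and strong consistency can differ. Let $I_k$ consist, for large $k$, of $\lceil\log k\rceil$ equal weights with sum $2^k$, and let $h_i^d=(w_i/W_i)^{1/2}$. Then $\bar D_n\to0$, while (17) fails.

## APPENDIX

Let $\mathrm{osc}(r)$ be the average of $|f(x-y)-f(x)|$ over $\|y\|\le r$, with $\mathrm{osc}(0)=0$. At a Lebesgue point $x$, this function is bounded and tends to $0$ with $r$. The first lemma is classical; compare [5] and [17, Chapter III].

LEMMA 1. *Let Condition A hold and let $0\le L\le K$ be measurable. Then $EL_h(x-X_1)$ is bounded in $h>0$, and tends to $f(x)\int L$ as $h\to0$.*

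*Proof.* It suffices to show that $I(h)=\int K_h(y)|f(x-y)-f(x)|dy$ is bounded and tends to $0$ with $h$. In case (i), for every $\delta>0$,

$$I(h)\le\sup_{\|y\|\le\delta}|f(x-y)-f(x)|+f(x)\int_{\|z\|>\delta/h}K+\delta^{-d}\sup_{\|z\|>\delta/h}\|z\|^dK(z),$$

which gives both claims. In case (iii), $\{\psi>s\}$ is a ball of some radius $r_s$, so

$$I(h)\le\int_0^\infty\lambda\{\psi>s\}\,\mathrm{osc}(hr_s)\,ds,$$

and dominated convergence applies. In case (ii), split $K$ into a bounded function of compact support, which is handled as in (iii), and a nonnegative remainder with integral less than $\eta$. The remainder contributes at most $\eta\sup f$. ∎

LEMMA 2. *Under Condition B there are $C_1\ge1$ and $u_0$ such that, for all $h>0$ and $u\ge u_0$,*

$$P\{K_h(x-X_1)>u\}\le C_1\lambda\{K_h>u/C_1\},$$

*and, if $f(x)>0$,*

$$\lambda\{K_h>u\}\le C_1P\{K_h(x-X_1)>u/C_1\}.$$

*Proof.* Under A(i), $K_h(y)>u$ implies $\|y\|^d\le u^{-1}\sup_z\|z\|^dK(z)$. For large $u$, continuity then gives $f(x)/2\le f(x-y)\le f(x)+1$ on $\{K_h>u\}$. Both inequalities follow.

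Now let $K$ be regular with constant $C$. We may assume that $\{K_h>u\}$ is nonempty. By scaling, it lies in a centered ball $S$, of radius $r$ say, with

$$\lambda(S)\le C\lambda(S\cap\{K_h>u/C\})\le C^2/u.$$

Thus $r\to0$ as $u\to\infty$, uniformly in $h$. The claims now follow from

$$P\{K_h(x-X_1)>u\}\le(f(x)+\mathrm{osc}(r))\,\lambda(S),$$

$$P\{K_h(x-X_1)>u/C\}\ge(f(x)/C-\mathrm{osc}(r))\,\lambda(S).\qquad∎$$

LEMMA 3. (a) *Let $C\ge1$ and $0\le p_k\le c$, and suppose that $p_k(t)\le C^2\tilde p_k(Ct)$ for $1\le t\le2^{k/2}$ and all large $k$. If $\{\tilde p_k\}$ is thin, so is $\{p_k\}$.*

(b) *The sequence $\{q_k\}$ of Section 2 is thin if and only if* (7) *holds.*

*Proof.* (a) Given $M$, apply (8) to $\tilde p_k$ with $CM$ in place of $M$. For large $k$ this gives $p_k(t)\le C^2\Gamma\rho_k^{M/t}$ when $M\le t\le2^{k/2}$. For $t>2^{k/2}$ we have $p_k(t)\le2c(\rho'_k)^{M/t}$, where $\rho'_k=2^{-2^{k/2}/M}$. Use $\max(\rho_k,\rho'_k)$ for large $k$, and $1$ for the other $k$.

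(b) Condition (7) gives (8) with $\Gamma=2$. Conversely, let $\{q_k\}$ be thin and pick an integer $j\ge1$ with $2^j\ge\Gamma$. Given $M$, apply (8) with $jM$ in place of $M$. For $t\ge jM$,

$$(q_k(t)/2)^j\le q_k(t)/\Gamma\le\rho_k^{jM/t},$$

so $(q_k(t)/2)^{t/M}\le\rho_k$. For $M\le t<jM$, the monotonicity of $tq_k(t)$ gives

$$(q_k(t)/2)^{t/M}\le q_k(t)\le jq_k(jM)\le j\Gamma\rho_k.\qquad∎$$

Necessary and sufficient conditions for the strong law for general independent summands were given by Nagaev [15] and Martikainen [12]. The reduction to dyadic blocks goes back to Prokhorov; see [16]. The next lemma is a criterion for nonnegative summands with bounded means. Its form, which is stable under the comparison in Lemma 3(a), is what allows $f$ to be eliminated in Theorem 2.

LEMMA 4. *Let $Y_i\ge0$ be independent, with $EY_i\le c$ for some $c\ge1$, and assume* (6)*. Then $n^{-1}\sum_{i\le n}(Y_i-EY_i)\to0$ w.p.1 if and only if the sequence* (9) *is thin.*

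*Proof.* Put $Z_i=2^{-k}Y_i$ for $i\in B_k$. Sums over $i$ below are taken within $B_k$.

Suppose that $\{p_k\}$ is thin. Fix $\varepsilon\in(0,1)$ and use (8) with $M=8\Gamma/\varepsilon^2$. For $k$ so large that $\rho_k<1$, put $T=M\log(1/\rho_k)$. Then

$$\sum_iP\{Z_i>s\}\le\Gamma e^{-Ts}/s,\qquad0<s\le1/M.$$

Let $Z'_i=\min(Z_i,1/M)$. The case $s=1/M$ and the Borel–Cantelli lemma show that, w.p.1, $Z_i=Z'_i$ for all large $i$. By (6), $\sum_iE(Z_i-Z'_i)\to0$ as $k\to\infty$.

Set $\eta=\varepsilon/(4\Gamma)$ and $\theta=\eta T$. By Frullani's integral, for either choice of sign,

$$\begin{aligned}\sum_i\log Ee^{\pm\theta(Z'_i-EZ'_i)}&\le\sum_iE\big(e^{\theta Z'_i}-1-\theta Z'_i\big)\\&\le\Gamma\theta\int_0^\infty(e^{\theta s}-1)e^{-Ts}\frac{ds}s=\Gamma\theta\log\frac1{1-\eta}\le\frac{\theta\varepsilon}2.\end{aligned}$$

Doob's inequality gives

$$P\Big\{\max_{n\in B_k}\Big|\sum_{i=2^k}^n(Z'_i-EZ'_i)\Big|\ge\varepsilon\Big\}\le2e^{-\theta\varepsilon/2}=2\rho_k.$$

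As $\varepsilon$ is arbitrary, $\max_{n\in B_k}|\sum_{i=2^k}^n(Y_i-EY_i)|=o(2^k)$ w.p.1. Summing over the blocks gives the strong law.

Conversely, suppose that the strong law holds. Let $\{Z_i^*\}$ be an independent copy of $\{Z_i\}$, and put $\Delta_i=Z_i-Z_i^*$. The block sums of the $\Delta_i$ are independent and tend to $0$ w.p.1. So, for fixed $M\ge1$, the numbers $\pi_k=P\{\sum_i\Delta_i\ge1/(4M)\}$ are summable. We show that, when $2^{k/2}\ge4c$ and $t\ge M$,

$$\big(p_k(t)/(8c)\big)^{t/M}\le2\pi_k+2^{-k/2}+8^{-2^{k/2}/M}.\tag{19}$$

This gives (8) with $\Gamma=8c$.

Write $p=p_k(t)\le c$. Inequality (19) is clear if $t>2^{k/2}$ or $p<2c2^{-k/2}$, so assume that neither is the case. By Markov's inequality,

$$\alpha_i=P\{Z_i>1/t\}\le p/2\qquad\text{and}\qquad P\{Z_i^*>1/(2t)\}\le1/2.$$

By symmetry, $P\{|\Delta_i|>1/(2t)\}\ge\alpha_i$.

Let $m=\lfloor t/M\rfloor$. Since $\sum_i\alpha_i=tp\ge mp$, we can form $m$ disjoint groups of indices, one after another, in each of which the $\alpha_i$ add up to a number in $[p/2,p]$. Independently of the others, each group contains an index with $|\Delta_i|>1/(2t)$ with probability at least $1-e^{-p/2}\ge p/(4c)$.

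Condition on all the $|\Delta_i|$, and suppose that every group contains such an index. Select one from each group. The signs of the $\Delta_i$ are independent and symmetric. So, with probability at least $2^{-m-1}$, the $m$ selected terms are positive and the sum of the others is nonnegative. In that case $\sum_i\Delta_i\ge m/(2t)\ge1/(4M)$. Hence

$$2\pi_k\ge(p/(8c))^m\ge(p/(8c))^{t/M},$$

which proves (19). ∎

## REFERENCES

[1] K. Azuma, *Weighted sums of certain dependent random variables*, Tôhoku Math. J. 19 (1967), 357-367.

[2] F. Comte and N. Marie, *Bandwidth selection for the Wolverton-Wagner estimator*, arXiv:1902.00734.

[3] P. Deheuvels, *Sur l'estimation séquentielle de la densité*, C. R. Acad. Sci. Paris 276 (1973), 1119-1121.

[4] P. Deheuvels, *Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité*, C. R. Acad. Sci. Paris 278 (1974), 1217-1220.

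[5] L. P. Devroye, *On the pointwise and the integral convergence of recursive kernel estimates of probability densities*, Util. Math. 15 (1979), 113-128.

[6] L. Devroye, *The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates*, Ann. Stat. 11 (1983), 896-904.

[7] L. Devroye, *Exponential inequalities in nonparametric estimation*, in Nonparametric Functional Estimation and Related Topics, G. Roussas, Ed., Kluwer, Dordrecht, 1991, 31-44.

[8] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York, 1985.

[9] L. Devroye and C. S. Penrod, *The consistency of automatic kernel density estimates*, Ann. Stat. 12 (1984), 1231-1249.

[10] N. Glick, *Consistency conditions for probability estimators and integrals of density estimators*, Util. Math. 6 (1974), 61-74.

[11] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Stat. Assoc. 58 (1963), 13-30.

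[12] A. I. Martikainen, *On necessary and sufficient conditions for the strong law of large numbers*, Theory Probab. Appl. 24 (1980), 813-820.

[13] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989, 148-188.

[14] A. Mokkadem, M. Pelletier and Y. Slaoui, *The stochastic approximation method for the estimation of a multivariate probability density*, J. Stat. Plann. Inference 139 (2009), 2459-2478.

[15] S. V. Nagaev, *On necessary and sufficient conditions for the strong law of large numbers*, Theory Probab. Appl. 17 (1973), 573-581.

[16] Yu. V. Prokhorov, *Strong stability of sums and infinitely divisible distributions*, Teor. Veroyatnost. i Primenen. 3 (1958), 153-165.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[18] E. J. Wegman and H. I. Davies, *Remarks on some recursive estimators of a probability density*, Ann. Stat. 7 (1979), 316-327.

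[19] C. T. Wolverton and T. J. Wagner, *Asymptotically optimal discriminant functions for pattern classification*, IEEE Trans. Inf. Theory 15 (1969), 258-265.

[20] H. Yamato, *Sequential estimation of a continuous probability density function and the mode*, Bull. Math. Stat. 14 (1971), 1-12.
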